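# A Short Proof of the Almost Sure Convergence Rate of the Maximum Likelihood Estimator in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of a theorem of Mevel and Finesso: in a Hidden Markov Model with finitely many states, the Maximum Likelihood estimator approaches the true parameter almost surely at rate $\sqrt{\log\log n/n}$. No limit theorem for the log-likelihood, the score or the Hessian is used. The proof combines a bound on the Hellinger affinity, a convexity inequality for the likelihood, and the maximal inequality for supermartingales. It needs two derivatives instead of four, and consistency follows from the same estimate.

## 1 Introduction

This paper concerns the speed of convergence of the Maximum Likelihood estimator (MLE) $\widehat\theta_n$ to the true parameter $\alpha$ of a finite state Hidden Markov Model (HMM) with observations in $\mathbf R^d$. After the work of Baum and Petrie [2] on finite alphabets, consistency was proved by Leroux [3], and asymptotic normality by Bickel, Ritov and Rydén [4]. Mevel and Finesso [1, Theorem 6.1] obtained the rate

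$$\widehat\theta_n-\alpha=O_{a.s.}\Big(\sqrt{\frac{\log\log n}{n}}\Big).\tag{1}$$

Their argument uses geometric ergodicity of the prediction filter and its derivatives [5], extended to third order. It also needs a Poisson equation, a martingale law of the iterated logarithm and a uniform law of large numbers. The most economical route we know in the literature is that of Yonekura, Beskos and Singh [6, Section 3]. They approximate the score by a martingale with stationary increments, apply Stout's law of the iterated logarithm, and invoke consistency and locally uniform convergence of the Hessian. The related bounds of Han [7] and of Fuh and Pang [8] also rest on limit theorems for derivatives of the log-likelihood.

The proof below uses none of these results. It has three steps.

1. The frequencies of finitely many events distinguish $\theta$ from $\alpha$. Hence the square root of the likelihood ratio has mean at most $2e^{-cn|\theta-\alpha|^2}$.
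2. The likelihood is a sum over hidden paths. By Cauchy–Schwarz, it has no peak narrower than $n^{-1/2}$, so a supremum over $\theta$ can be replaced by an integral.
3. That integral is a supermartingale. The maximal inequality on dyadic time blocks gives the factor $\log\log n$.

The ingredients have a history. Controlling the MLE through the Hellinger affinity is the method of Ibragimov and Has'minskii [9], which Chigansky [10] applied to continuous time HMMs by means of filter stability. Block frequencies and concentration were used by Douc, Moulines, Olsson and van Handel [11] for consistency, and by Gassiat and Rousseau [12] for posterior rates. The reduction of the Fisher information condition to finite blocks is due to Douc [13]. Step 2 is a finite difference form of the missing information principle [14], and averaging over small balls is familiar from PAC-Bayesian bounds. Step 3 is a variant of Robbins' method of mixtures [15]. Our contribution is their combination, in which Step 2 replaces all uniform limit theory.

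## 2 Statistical model

We keep the setting of [1]. Let $S=\{1,\dots,N\}$, let $\Theta\subset\mathbf R^p$ be compact, and let the true value $\alpha$ belong to $\Theta_\varepsilon=\{\theta\in\Theta: d(\theta,\partial\Theta)\ge\varepsilon\}$, where $\varepsilon>0$. Under $\mathbf P^\theta$:

- The hidden sequence $(X_n)$ is a Markov chain on $S$, with transition matrix $Q_\theta=(q_\theta^{i,j})$ and a fixed initial distribution $\pi_0$.
- Given the chain, the observations $Y_n$ are independent, and $Y_n$ has the positive density $b_\theta^{X_n}$ with respect to a $\sigma$-finite measure $\lambda$.

The true law $\mathbf P$ has parameter $\alpha$ and an arbitrary initial distribution. We write $*$ for transposition and $\partial$ for differentiation in $\theta$. The likelihood of $Y_0,\dots,Y_{n-1}$ is

$$L_n(\theta)=\sum_{x\in S^n}\pi_0^{x_0}e^{\phi_x(\theta)},\qquad \phi_x(\theta)=\sum_{k=1}^{n-1}\log q_\theta^{x_{k-1},x_k}+\sum_{k=0}^{n-1}\log b_\theta^{x_k}(Y_k).$$

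Put $\ell_n=n^{-1}\log L_n$, and let $\widehat\theta_n$ be any maximizer of $L_n$ on $\Theta_\varepsilon$.

A positive matrix $Q_\theta$ has a unique invariant distribution $\bar\pi_\theta$, which is positive and depends smoothly on $Q_\theta$. With $\bar\pi_\theta$ in place of $\pi_0$, we denote the likelihood by $\bar L_n(\theta)$ and the law of the observations by $\bar{\mathbf P}^\theta$.

The Fisher matrix is defined in [1] through the prediction filter

$$p_{n+1}=\frac{Q_\theta^*\,\mathrm{diag}[b_\theta(Y_n)]\,p_n}{b_\theta^*(Y_n)\,p_n},\qquad b_\theta=(b_\theta^1,\dots,b_\theta^N)^*.\tag{2}$$

At $\theta=\alpha$, the chain rule gives a recursion for $w_n=\partial p_n$, an $N\times p$ matrix with zero column sums. It also expresses $H_n=\partial\log[b_\theta^*(Y_n)p_n]$ as a function of $(Y_n,p_n,w_n)$. Then $I_\alpha$ is the mean of $H_nH_n^*$ under an invariant distribution of the Markov chain $(X_n,Y_n,p_n,w_n)$. We use no property of this distribution other than invariance.

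The following assumptions hold throughout.

**Assumption A:** The matrix $Q_\alpha$ is positive.

**Assumption G:** In the interior of $\Theta$, both $Q_\theta$ and $b_\theta(y)$ are twice continuously differentiable in $\theta$. The function

$$G(y)=\max_i\,\sup_\theta\big(|\partial\log b_\theta^i(y)|+\|\partial^2\log b_\theta^i(y)\|\big)$$

is integrable against each $b_\alpha^i\,d\lambda$.

**Assumption I:** The matrix $I_\alpha$ is nonsingular.

**Remark 2.1** Assumptions A and I are those of [1], and Assumption G is weaker than its regularity conditions. Indeed, let $\delta^{(s)}_\theta(y)$ be the largest modulus of a derivative of order $s$ of the $b^i_\theta(y)$, divided by $\min_i b^i_\theta(y)$. In [1] the model has four derivatives, and $\sup_\theta\delta^{(s)}_\theta$ has moments of high order for $0\le s\le4$. We discard the $\lambda$-null set where these suprema are not finite. It remains to note that

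$$G\le C\sup_\theta\big(\delta^{(1)}_\theta+(\delta^{(1)}_\theta)^2+\delta^{(2)}_\theta\big).$$

Identifiability enters through the next definition.

**Definition 2.2** *A compact subset $K$ of the interior of $\Theta$ is admissible if $\alpha\in K$ and, for every other $\theta\in K$, the matrix $Q_\theta$ is positive and $\bar{\mathbf P}^\theta\ne\bar{\mathbf P}^\alpha$.*

The initial distribution plays no role. If $Q_\theta$ is positive, then $(Y_0,X_1)$ has a positive density for every initial distribution, and the law of $(Y_1,Y_2,\dots)$ given this pair is always the same. A change of initial distribution therefore gives an equivalent law of the observations, and changes $\log L_n(\theta)$ by an amount bounded in $n$. In particular, **we may take $\mathbf P=\mathbf P^\alpha$**.

The ergodic theorem under the equivalent law $\bar{\mathbf P}^\alpha$ gives $\sum_{k<n}G(Y_k)=O_{a.s.}(n)$. So, on any compact subset of the interior of $\Theta$ where $Q_\theta$ is positive, there is an a.s. finite random variable $\kappa$ such that

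$$|\partial\phi_x(\theta)|+\|\partial^2\phi_x(\theta)\|\le\kappa n\qquad\text{for all } n,\ x,\ \theta.\tag{3}$$

## 3 Separation of the models

### 3.1 Reduction to finite blocks

We first translate Assumption I into a statement on finitely many observations. This is the only place where the filter is used.

**Lemma 3.1** *If $v\in\mathbf R^p$ satisfies $v^*\partial\bar L_n(\alpha)=0$ almost everywhere for every $n$, then $v=0$.*

**Proof:** Start $(X_n,Y_n,p_n,w_n)$ from the invariant distribution. The observations then have law $\bar{\mathbf P}^\alpha$, and $p_0$ is a.s. positive because $p_1$ is. Fix a sample point outside a null set. All constants in this proof may depend on it.

For $t$ in a small interval $[0,t_0]$, run (2) with $\theta=\alpha+tv$ from the two positive probability vectors $p_0+tw_0v$ and $\bar\pi_\theta$. Call the solutions $p_n(t)$ and $\bar p_n(t)$, and put

$$g_n(t)=\log[b_\theta^*(Y_n)p_n(t)]-\log[b_\theta^*(Y_n)\bar p_n(t)].$$

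Each term is the difference of two consecutive log-likelihoods, for the corresponding initial distribution. By hypothesis the second term has derivative zero at $t=0$, so $g_n'(0)=v^*H_n$.

The second derivative of a function $\log\sum_xe^{\psi_x(t)}$ is a weighted mean of the $\psi_x''$ plus a weighted variance of the $\psi_x'$. Thus (3) gives $\sup_t|g_n''|=O(n^2)$.

To bound $g_n$ itself we use the classical contraction argument (cf. [2]). Let $\eta>0$ bound the entries of $Q_\theta$ from below. Put $r_n^i=p_n^i(t)/\bar p_n^i(t)$, and let $\gamma$ be the probability vector proportional to $(b_\theta^i(Y_n)\bar p^i_n(t))_i$. Up to a factor independent of $j$, the ratio $r_{n+1}^j$ equals

$$\sum_i\gamma^iq_\theta^{i,j}r_n^i\Big/\sum_i\gamma^iq_\theta^{i,j}.$$

For every $j$, this average gives weight at least $\eta\gamma^i$ to $r_n^i$. Hence $\max r_n/\min r_n-1$ is multiplied by at most $1-\eta$ at each step. Both $e^{g_n(t)}$ and $1$ lie between $\min r_n$ and $\max r_n$, so $\sup_t|g_n|=O((1-\eta)^n)$.

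For large $n$, Taylor's formula at $t=n^{-3}$ now gives

$$|v^*H_n|\le 2n^3\sup|g_n|+n^{-3}\sup|g_n''|\longrightarrow0.$$

A stationary sequence that tends to zero a.s. is a.s. zero. Thus $v^*I_\alpha v=0$, and $v=0$. ∎

**Lemma 3.2** *Every small enough closed ball centered at $\alpha$ is admissible. Every admissible $K$ has a compact neighborhood $K'$ in the interior of $\Theta$, on which $Q_\theta$ is positive and*

$$|\mu(\theta)-\mu(\alpha)|\ge|\theta-\alpha|,\qquad \mu(\theta)=\bar{\mathbf E}^\theta f(Y_0,\dots,Y_{m-1}),\tag{4}$$

*for some integer $m$ and some bounded vector valued function $f$.*

**Proof:** Consider events $\{(Y_0,\dots,Y_{n-1})\in A\}$, where $n$ is arbitrary and $\sum_kG(y_k)$ is bounded on $A$. On $A$, the gradient $\partial\log\bar L_n(\theta)$ is bounded for $\theta$ near $\alpha$, whence $|\partial\bar L_n(\theta)|\le C\bar L_n(\alpha)$. By dominated convergence, the $\bar{\mathbf P}^\theta$-probability of the event is differentiable at $\alpha$, with gradient $\int_A\partial\bar L_n(\alpha)\,d\lambda^{\otimes n}$.

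Since $G$ is finite a.e., a vector orthogonal to all these gradients satisfies the hypothesis of Lemma 3.1. So we can choose $p$ events with linearly independent gradients. On an open ball $V$ around $\alpha$, the vector of their probabilities differs from its value at $\alpha$ by at least $a|\theta-\alpha|$, with $a>0$. This proves the first assertion.

For each $\theta\in K\setminus V$, some event involving finitely many observations has different probabilities under $\bar{\mathbf P}^\theta$ and $\bar{\mathbf P}^\alpha$. Its probability is continuous in $\theta$ by Scheffé's lemma, so the same event works on an open neighborhood of $\theta$. Together with $V$, finitely many of these neighborhoods cover $K$. They therefore cover a small compact neighborhood $K'$ of $K$, on which $Q_\theta$ is positive.

Let $f$ list the indicators of all the chosen events. The ratio $|\mu(\theta)-\mu(\alpha)|/|\theta-\alpha|$ is at least $a$ on $V\setminus\{\alpha\}$, and is continuous and positive on the compact set $K'\setminus V$. Multiplying $f$ by a constant gives (4). ∎

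### 3.2 Decay of the Hellinger affinity

Fix an admissible set $K$, take $K'$ and $f$ from Lemma 3.2, and put

$$R_n(\theta)=\sqrt{L_n(\theta)/L_n(\alpha)}.$$

**Lemma 3.3** *There is $c>0$ such that $\mathbf E\,R_n(\theta)\le2e^{-cn|\theta-\alpha|^2}$ for all $n\ge1$ and $\theta\in K'$.*

**Proof:** We begin with the usual martingale proof of Hoeffding's inequality for Markov chains (cf. [16]). Put

$$f_k=f(Y_k,\dots,Y_{k+m-1}),\qquad F=\sum_{k=0}^{n-m}f_k,\qquad \mathcal F_j=\sigma(X_k,Y_k:k<j).$$

Let $\eta>0$ bound the entries of $Q_\theta$ from below on $K'$. Two copies of the chain can be coupled to meet with probability at least $\eta$ at each step. Hence, for $\theta\in K'$,

$$\big|\mathbf E^\theta[f_k\mid\mathcal F_j]-\mu(\theta)\big|\le2\|f\|_\infty(1-\eta)^{k-j}\qquad(k\ge j).$$

For $k\le j-m$, the variable $f_k$ is $\mathcal F_j$-measurable. Summing over $k$, with $D=(2m+4/\eta)\|f\|_\infty$, we get

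$$|\mathbf E^\theta F-n\mu(\theta)|\le D,\qquad\big|\mathbf E^\theta[F\mid\mathcal F_{j+1}]-\mathbf E^\theta[F\mid\mathcal F_j]\big|\le D.$$

A centered variable $\xi$ with $|\xi|\le s$ satisfies $\mathbf Ee^\xi\le\cosh s\le e^{s^2/2}$. Applying this conditionally to the $n$ increments gives, for every vector $t$,

$$\mathbf E^\theta e^{t^*F}\le\exp\big(n\,t^*\mu(\theta)+D|t|+nD^2|t|^2/2\big).$$

Let $z=\mu(\theta)-\mu(\alpha)$ and $t=z/(2D^2)$. By Cauchy–Schwarz,

$$\big(\mathbf E\,R_n(\theta)\big)^2=\Big(\int\sqrt{L_n(\theta)L_n(\alpha)}\,d\lambda^{\otimes n}\Big)^2\le\mathbf E^\theta e^{-t^*F}\;\mathbf E^\alpha e^{t^*F}\le\exp\Big(\frac{|z|}{D}-\frac{n|z|^2}{4D^2}\Big).$$

Since $|\theta-\alpha|\le|z|\le D$, the lemma holds with $c=1/(8D^2)$. ∎

## 4 An iterated logarithm bound for the likelihood ratio

From now on $n$ is so large that $K'$ contains every point within distance $n^{-1/2}$ of $K$. Let $\kappa$ be as in (3) for the set $K'$.

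**Lemma 4.1** *For $\theta\in K$ and $|h|\le n^{-1/2}$,*

$$L_n(\theta)^2\le e^{\kappa}\,L_n(\theta+h)\,L_n(\theta-h).$$

**Proof:** By (3) and Taylor's formula, $2\phi_x(\theta)\le\phi_x(\theta+h)+\phi_x(\theta-h)+\kappa$ for every path $x$. Therefore

$$L_n(\theta)\le e^{\kappa/2}\sum_x\pi_0^{x_0}\,e^{\phi_x(\theta+h)/2}\,e^{\phi_x(\theta-h)/2}.$$

Apply Cauchy–Schwarz to the sum. ∎

**Proposition 4.2** *For every admissible $K$, with $c$ as in Lemma 3.3,*

$$\sup_{\theta\in K}\Big[\log\frac{L_n(\theta)}{L_n(\alpha)}+\frac c2\,n\,|\theta-\alpha|^2\Big]\le4\log\log n+O_{a.s.}(1).\tag{5}$$

**Proof:** For $j\ge1$ and $n\ge2^j$, define

$$U_{j,n}(\theta)=R_n(\theta)\exp\big(c\,2^{j-1}|\theta-\alpha|^2\big),\qquad W_{j,n}=2^{jp/2}\int_{K'}U_{j,n}(\theta)\,d\theta.$$

The likelihood ratio $R_n(\theta)^2$ is a martingale in the filtration of the observations. By Jensen's inequality and Fubini's theorem, $(W_{j,n})_{n\ge2^j}$ is a nonnegative supermartingale. By Lemma 3.3, its initial mean is at most

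$$2\cdot2^{jp/2}\int_{\mathbf R^p}e^{-c\,2^{j-1}|u|^2}du=2\int_{\mathbf R^p}e^{-c|u|^2/2}du=:C.$$

Ville's maximal inequality gives $\mathbf P[\sup_nW_{j,n}>j^2]\le C/j^2$. By Borel–Cantelli, almost surely $\sup_nW_{j,n}\le j^2$ for all large $j$.

Now let $2^j\le n<2^{j+1}$, $\theta\in K$ and $|h|\le n^{-1/2}$. Lemma 4.1 and the convexity of $|\theta-\alpha|^2$ give

$$U_{j,n}(\theta)\le e^{\kappa/4}\sqrt{U_{j,n}(\theta+h)\,U_{j,n}(\theta-h)}\le e^{\kappa/4}\,\frac{U_{j,n}(\theta+h)+U_{j,n}(\theta-h)}2.$$

Average over the ball $|h|\le n^{-1/2}$. With $\omega$ the volume of the unit ball, we obtain for large $j$, simultaneously for all $\theta\in K$,

$$U_{j,n}(\theta)\le\frac{e^{\kappa/4}n^{p/2}}{\omega}\int_{K'}U_{j,n}\le\frac{e^{\kappa/4}2^{p/2}}{\omega}\,j^2.$$

Take twice the logarithm, and use $2^j>n/2$ and $j\le\log_2n$. ∎

## 5 Rate of convergence of the MLE

**Theorem 5.1** *Under Assumptions A, G and I, every MLE sequence satisfies*

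$$\widehat\theta_n-\alpha=O\Big(\sqrt{\frac{\log\log n}{n}}\Big),\qquad \ell_n(\widehat\theta_n)-\ell_n(\alpha)=O\Big(\frac{\log\log n}{n}\Big),$$

*almost surely on the event $\{\widehat\theta_n\to\alpha\}$. If $\Theta_\varepsilon$ is admissible, this event has probability one.*

**Proof:** Let $K$ be admissible. Since $L_n(\widehat\theta_n)\ge L_n(\alpha)$, both terms in the bracket of (5) are nonnegative at $\theta=\widehat\theta_n$. Whenever $\widehat\theta_n\in K$, each is therefore at most $4\log\log n+O_{a.s.}(1)$. For the first assertion, take for $K$ a small ball around $\alpha$, as Lemma 3.2 allows. For the second, take $K=\Theta_\varepsilon$. ∎

In [1], Assumption R requires the set $M(\alpha)=\{\theta\in\Theta_\varepsilon:\lim\ell_n(\theta)=\lim\ell_n(\alpha)\}$ to be discrete. It identifies the points of this set with $\alpha$ up to relabeling of the states, so that $\widehat\theta_n\to\alpha$. By Remark 2.1, the first assertion above therefore contains [1, Theorem 6.1]. The second assertion and the next two remarks show that consistency can also be read off from (5).

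**Remark 5.2** (Several maxima.) Suppose that $Q_\theta$ is positive on $\Theta_\varepsilon$, as it is when transition probabilities vanish only on $\partial\Theta$. Put $M=\{\theta\in\Theta_\varepsilon:\bar{\mathbf P}^\theta=\bar{\mathbf P}^\alpha\}$. This set is closed. It is contained in $M(\alpha)$, because $\log L_n-\log\bar L_n$ is bounded in $n$. Thus $M(\alpha)=\{\alpha\}$ makes $\Theta_\varepsilon$ admissible.

If $M(\alpha)$ is only discrete, then $M$ is finite, and each $\beta\in M$ can serve as the true value. The points of $\Theta_\varepsilon$ at least as close to $\beta$ as to the rest of $M$ form an admissible set for $\beta$. Applying (5) to each of these sets gives

$$d(\widehat\theta_n,M)=O_{a.s.}\big(\sqrt{\log\log n/n}\big),$$

provided the conclusion of Lemma 3.1 holds at each $\beta$. This is automatic when $\beta$ is the image of $\alpha$ under a relabeling that acts on the parameters as a diffeomorphism, since relabeling leaves $\bar L_n$ unchanged.

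**Remark 5.3** (Zero entries away from $\alpha$.) In Definition 2.2, "positive" may be weakened to "primitive". The proof of (4) is unchanged. On a compact neighborhood of $\{Q_\theta:\theta\in K'\}$ among primitive stochastic matrices, coupling occurs at a uniform geometric rate and the invariant distribution is Lipschitz in the matrix.

Replace $Q_\theta$ by the positive matrix $(1-s)Q_\theta+sQ_\alpha$, where $s=\tau|\theta-\alpha|^2$. This moves $\mu(\theta)$ by $O(s)$, so (4) survives with a factor $1/2$ for all small $\tau>0$. Lemma 3.3 and (5) then hold for the new likelihood $\tilde L_n$, with $c$ independent of $\tau$. Finally,

$$\tilde L_n(\alpha)=L_n(\alpha),\qquad L_n(\theta)\le(1-s)^{-n}\tilde L_n(\theta)\le e^{2sn}\tilde L_n(\theta).$$

A small $\tau\le c/8$ gives (5) for $L_n$, with $c/4$ in place of $c/2$.

## 6 Conclusions

The single inequality (5) yields the consistency of the MLE, the rate (1), and the order of the maximized likelihood ratio. The likelihood equation is never used, so $\alpha$ may lie on the boundary of $\Theta_\varepsilon$, and $\widehat\theta_n$ may be replaced by any point of $\Theta_\varepsilon$ whose likelihood is at least $L_n(\alpha)$. The method does not give asymptotic normality or the exact constant in (1). It also requires a correctly specified model, since the likelihood ratio must be a martingale.
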